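# Placing a Shockwave in the ARZ Traffic Model with One Outlet Detector: *Probing Feedback and a Sharp Noise Limit*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a standing shock of the Aw–Rascle–Zhang (ARZ) model, without relaxation, can be regulated from measurements at the ends of the road alone. Displaced steady shocks have identical boundary traces, so asymptotic stabilization is impossible. We show that a small probe carried by the vehicles removes almost all of this obstruction. We consider solutions with one shock and small Lipschitz waves, the shock starting anywhere in a given compact subinterval. With exact measurements, a continuous time-invariant feedback with two states, acting at the inlet and reading one outlet detector, makes the target Lyapunov stable. It gives convergence at any prescribed exponential rate for all such initial states outside one hyperplane. With a small sensor error $\eta$ and an unknown outflow of size $\delta>0$, the best worst-case asymptotic error in the vehicle count is $\eta/A+O(\delta)$, where $A$ is the strength of the probe and $A,\eta/A,\delta$ are small. For $\delta\le\sqrt\eta$, the best worst-case asymptotic distance to the target is of order $\sqrt\eta$.

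## I. INTRODUCTION

The ARZ model [1], [2] describes freeway traffic by the conservation laws

$$
\partial_t\rho+\partial_x\big(z-\rho p(\rho)\big)=0,\qquad
\partial_t z+\partial_x\Big(\frac{z^2}{\rho}-zp(\rho)\Big)=0. \tag{1}
$$

Here $\rho$ is the density, $p$ is the pressure, and $z=\rho(v+p(\rho))$, where $v$ is the speed. The tail of a queue is a shock of (1), with free traffic upstream and congested traffic downstream.

Bastin, Coron, Hayat and Shang introduced a Lyapunov method for holding a shock at a chosen position, for the Burgers equation [3] and for hydraulic jumps [4]. It was carried over to (1) by Zhang, Luan and Zhan [5] and by Cao, Diagne, Shang and Yu [6]. The feedback in [6] is local and has three inputs. It measures the shock position and the traffic state on both sides of the shock, so its sensors must follow the shock.

Other designs also look inside the domain. The backstepping law of [7] uses the full state. So does the law for a sedimentation interface in [9], where the design of an observer is left open. Perrollaz [8] treats entropy solutions of scalar laws by measuring an average around the target position. He also notes that displaced shocks satisfy the same boundary conditions. The boundary observer of [10] concerns ARZ traffic without a shock.

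This paper asks whether the shock of [6] can be placed *without any measurement inside the road*. For a first-order traffic model it cannot, as long as the shock stays in the road. In (1), however, each vehicle carries the marker $w=z/\rho$ unchanged through the shock. Suppose that the inlet gives successive vehicles marker offsets that decay exponentially with the vehicle number. Then the ratio of the outgoing offset to the incoming one reveals exactly how many vehicles are on the road, and this count locates the shock.

We obtain three results for solutions with one shock and small Lipschitz waves.

1. No boundary controller makes the target asymptotically stable, and flow metering alone cannot locate the shock (Proposition 1).
2. An explicit feedback makes the target Lyapunov stable and attracts every initial state outside a hyperplane at a prescribed exponential rate (Theorem 1). It uses two inputs and one fixed detector. The shock need not start near the target, and the discharge law at the outlet need not be known.
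3. Under disturbances, probe strength and count error obey a trade-off whose constant we determine (Theorem 2). It leads to a square-root law for the best accuracy (Corollary 1).

Several ingredients are known. Cumulative vehicle counts and the minimum principle for shocks go back to Newell [11]. For the Lagrangian and variational forms of second-order models, see [12], [13]. Traffic engineers correct drifting counts with measured travel times [14]. Perturbing the input to gain observability is an established idea in finite dimensions [15], [16]. To our knowledge, neither a shock feedback based only on boundary measurements nor its accuracy limit has been given before. The proofs below use no result from these works.

Section II states the problem and the results. Section III solves the shock problem for given boundary data. Sections IV and V prove the two main theorems, and Section VI concludes.

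## II. PROBLEM STATEMENT

The road is $[0,L]$ and all variables are dimensionless. As in [6], $p\in C^2$, $p(0)=0$, $p'>0$, and $\rho p(\rho)$ is strictly convex. Put

$$
w=z/\rho,\qquad v=w-p(\rho),\qquad q=\rho v,\qquad \lambda=v-\rho p'(\rho).
$$

Then (1) reads $\rho_t+q_x=0$, $(\rho w)_t+(qw)_x=0$. Away from jumps,

$$
w_t+vw_x=0,\qquad v_t+\lambda v_x=0. \tag{2}
$$

Fix a free state $(\rho_f^*,z_f^*)$ and a congested state $(\rho_c^*,z_c^*)$ with the same marker $w^*$ and the same flow $q^*>0$, such that

$$
J:=\rho_c^*-\rho_f^*>0,\qquad \lambda_f^*>0>\lambda_c^*.
$$

Let $S_\xi$ be the steady shock that joins them at $\xi\in(0,L)$. The target is $S_{x_s^*}$.

Choose small neighborhoods $\mathcal O_f,\mathcal O_c$ of the two states with the following properties.

- On each, $\rho_f^*/2<\rho<2\rho_c^*$, $q^*/2<q<2q^*$, and $\lambda$ keeps its sign.
- On each, $(q,w)$ are coordinates. This is possible since $\partial q/\partial\rho=\lambda$ at fixed $w$.
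- For any jump from $\mathcal O_f$ to $\mathcal O_c$, the speed $[q]/[\rho]$ is smaller in modulus than all values of $v$ and $|\lambda|$.

The Rankine–Hugoniot conditions then reduce to $\dot x_s=[q]/[\rho]$ and $[w]=0$, and the jump is a Lax shock.

**Definition 1.** A *state* $U$ consists of a point $x_s\in(0,L)$ and a profile $(\rho,z)$ that is Lipschitz on each side of $x_s$. The profile takes values in $\mathcal O_f$ on the left and in $\mathcal O_c$ on the right, and $w$ is continuous. A *solution* is a state-valued weak solution of (1) that is locally Lipschitz, up to the boundary, on each side of a locally Lipschitz curve $x_s(t)$.

The size of the waves and the distance to the target are

$$
\begin{aligned}
\|U\|&=\|(\rho-\rho_f^*,z-z_f^*)\|_{W^{1,\infty}(0,x_s)}+\|(\rho-\rho_c^*,z-z_c^*)\|_{W^{1,\infty}(x_s,L)},\\
\mathcal D(U)&=\|U\|+|x_s-x_s^*|.
\end{aligned} \tag{3}
$$

Let $N=\int_0^L\rho\,dx$ be the vehicle count and $N^*$ its value at the target. Then $0<N<\bar N:=2\rho_c^*L$. The count predicts the shock position

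$$
X=x_s^*-\frac{N-N^*}{J}, \tag{4}
$$

and integrating $\rho$ on both sides of the shock gives

$$
|x_s-X|\le \frac LJ\,\|U\|. \tag{5}
$$

Three of the four boundary traces can be prescribed, namely $q(t,0)$, $w(t,0)$ and $q(t,L)$. The only boundary signal that carries information is therefore

$$
y(t)=w(t,L).
$$

It is computed from the speed and density at the outlet. A *boundary controller* is any causal rule that produces the three prescribed traces from $y$ and the boundary values at $t=0$. It may be nonlinear, dynamic or time-varying.

**Proposition 1.**

(i) *If the target is a closed-loop solution for a boundary controller, then so is every $S_\xi$. In particular, the target is not asymptotically stable.*

(ii) *A boundary controller that keeps $w(t,0)=w^*$ drives at most one of the initial states $S_\xi$ to the target.*

*Proof.* All the $S_\xi$ have the same traces, which proves (i). In (ii), the marker stays equal to $w^*$ by (2), so $y\equiv w^*$. Hence the prescribed flows, and with them $N(t)-N(0)$, do not depend on $\xi$. But $N(0)$ does. ∎

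We now define the feedback. The outlet is not actuated. It obeys a discharge law

$$
q(t,L)=g(w(t,L)),\qquad g\in C^1,\quad g(w^*)=q^*, \tag{6}
$$

which the controller need not know. This covers a fixed capacity, a fixed speed, and a fixed value of $z$. At the inlet we set

$$
q(t,0)=q^*+u(t),\qquad w(t,0)=w^*+a(t). \tag{7}
$$

Given $\mu>0$, put $\kappa=\mu/q^*$ and let

$$
\dot a=-\kappa(q^*+u)\,a,\qquad
\dot u=-\mu u-\mu\,\mathrm{sat}_{\beta(a)}\big(u+\mu\widehat E\big), \tag{8}
$$

$$
\widehat E=\frac1\kappa\log\Pi\Big(\frac{y-w^*}{a}\Big)-N^*,\qquad
\beta(a)=\frac1{|\log|a||}. \tag{9}
$$

Here $\mathrm{sat}_\beta$ and $\Pi$ are the projections onto $[-\beta,\beta]$ and $[1,e^{\kappa\bar N}]$. For $a=0$ the saturated term is set to zero, so the right side of (8) is continuous for $|a|<1$. The initial values of $a$ and $u$ are read from (7). We write $a_0=a(0)=w^0(0)-w^*$.

**Theorem 1.** *Let $0<\gamma<\mu$, and let $I\subset(0,L)$ be a compact interval containing $x_s^*$. There are $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $U^0$ be a state satisfying (6), with $\|U^0\|\le\varepsilon$ and $x_s^0\in I$. Then (1), (6)–(9) has a unique global solution, and*

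$$
\|U(t)\|+\operatorname{dist}\big(x_s(t),\operatorname{conv}\{x_s^0,x_s^*\}\big)\le\frac{C}{|\log\varepsilon|},\qquad t\ge0. \tag{10}
$$

*In particular, the target is Lyapunov stable. If $a_0\ne0$, then*

$$
\mathcal D(U(t))\le |a_0|^{-C}e^{-\gamma t},\qquad t\ge 0. \tag{11}
$$

By Proposition 1, some initial states must be excluded from (11).

We next allow an unknown outflow and a sensor error:

$$
q(t,L)=q_{\rm cmd}(t)+d(t),\qquad y(t)=w(t,L)+e(t). \tag{12}
$$

Here $q_{\rm cmd}$ is the commanded outflow. The disturbance is *admissible* if $d$ is Lipschitz, $e$ is measurable, and

$$
d(0)=0,\qquad |d|+|\dot d|\le\delta,\qquad |e|\le\eta .
$$

An outlet flow detector of accuracy $\delta$ would not help in the worst case, since it could report $q_{\rm cmd}$. The *probe strength* of a solution is the asymptotic change of marker per entering vehicle,

$$
A=\operatorname*{ess\,lim\,sup}_{t\to\infty}\frac{|\partial_tw(t,0)|}{q(t,0)}. \tag{13}
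$$

**Theorem 2.**

(i) *There are $\varepsilon_1,h_1>0$, depending only on $p$, $L$ and the target, such that the following holds for every boundary controller and all $\delta,\eta>0$. Suppose that an undisturbed closed-loop solution has $\limsup\mathcal D(U(t))<\varepsilon_1$ and probe strength $A\geq0$. Let $0<h<\min\{\eta/A,h_1\}$, with $\eta/0=\infty$. Then some admissible disturbance produces a closed-loop solution with the same initial state and*

$$
\limsup_{t\to\infty}|N(t)-N^*|\ge h.
$$

(ii) *Let $I$ be as in Theorem 1. There are $\varepsilon_0,C>0$ such that the following holds when $A,\ \eta/A,\ \delta\in(0,\varepsilon_0]$. Use the controller (22) below, which has $q_{\rm cmd}\equiv q^*$ and does not depend on $\eta$ or $\delta$. Let $\|U^0\|\le\varepsilon_0$, $x_s^0\in I$ and $q^0(L)=q^*$. Then every admissible disturbance gives a unique global solution. It has probe strength $A$, and*

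$$
\limsup_{t\to\infty}|N-N^*|\le\frac\eta A+C\delta,\qquad
\limsup_{t\to\infty}\mathcal D(U)\le C\Big(A+\frac\eta A+\delta\Big). \tag{14}
$$

**Corollary 1.** *Fix an initial state as in Theorem 2(ii). Consider the boundary controllers that give a global solution for every admissible disturbance. Let $R$ be the infimum, over these controllers, of the worst-case value of $\limsup\mathcal D(U(t))$. There are $c,C>0$ such that, for small $\eta>0$ and $0<\delta\le\sqrt\eta$,*

$$
c\sqrt\eta\le R\le C\sqrt\eta .
$$

## III. WELL-POSEDNESS OF THE SYSTEM

We number the vehicles by

$$
n(t,x)=\int_0^tq(s,0)\,ds-\int_0^x\rho(t,\xi)\,d\xi ,
$$

so that $n_t=q$ and $n_x=-\rho$. The labels of the entering and leaving vehicles are

$$
\theta(t)=\int_0^tq(s,0)\,ds,\qquad \nu(t)=-N(0)+\int_0^tq(s,L)\,ds .
$$

**Lemma 1.** *For every solution there is a locally Lipschitz function $W$ such that $w=W(n)$. In particular,*

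$$
w(t,0)=W(\theta(t)),\qquad w(t,L)=W(\nu(t)),\qquad N=\theta-\nu . \tag{15}
$$

*Proof.* Both $w$ and $n$ are locally Lipschitz across the shock, and both are annihilated a.e. by $\partial_t+v\partial_x$. Hence $\partial_tw=0$ in the locally bi-Lipschitz coordinates $(t,n)$. Since $\theta$ and $\nu$ increase, each label is on the road during a single time interval. So $w$ depends on $n$ only. ∎

Thus $W$ is determined by the initial state for $n\le0$, and by the inlet data for $n\ge0$.

Now let a state $U^0$ be given, together with Lipschitz functions $q_{\rm in},w_{\rm in},q_{\rm out}$ on $[0,\infty)$ that match $U^0$ at $t=0$. These data determine $\theta$, $\nu$, $N$, $X$ and $W$ without solving (1). We extend $W$ as a constant for $n\le-N(0)$. Put $\omega(t)=\|U^0\|$ for $t<0$, and for $t\geq0$ put

$$
\omega=|q_{\rm in}-q^*|+|\dot q_{\rm in}|+|w_{\rm in}-w^*|+|\dot w_{\rm in}|+|q_{\rm out}-q^*|+|\dot q_{\rm out}| .
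$$

**Theorem 3.** *For every $r>0$ there are $\varepsilon_2,C,T_0>0$ with the following property. Suppose that $\omega\le\varepsilon_2$ a.e. and $r\le X(t)\le L-r$ for all $t\geq 0$. Then (1) has a global solution with initial state $U^0$ and*

$$
q(t,0)=q_{\rm in}(t),\qquad w(t,0)=w_{\rm in}(t),\qquad q(t,L)=q_{\rm out}(t).
$$

*It is unique on every interval $[0,T]$, and*

$$
\|U(t)\|\le C\operatorname*{ess\,sup}_{|s-t|\le T_0}\omega(s). \tag{16}
$$

*Proof.* We construct a free solution and a congested solution on the whole strip $\Sigma=[0,\infty)\times[0,L]$. We then join them where their labels agree. Note that $W-w^*=O(\varepsilon_2)$ in $W^{1,\infty}(\mathbb R)$.

*Step 1: data for one phase.* Fix $j\in\{f,c\}$. Let $b=0$ if $j=f$ and $b=L$ if $j=c$, and write $\rho^*,v^*,\lambda^*$ for the steady values in phase $j$. Define a curve $\Gamma$ by

$$
(\bar t,\bar x)(\sigma)=(\sigma,b)\ \text{ for }\sigma\ge0,\qquad
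(\bar t,\bar x)(\sigma)=(0,b-\lambda^*\sigma)\ \text{ for }\sigma\le0 .
$$

It bounds a quadrant $Q$ that contains $\Sigma$. We assign a label $\bar n$ and a density $\bar\rho$ along $\Gamma$.

- For $\sigma\ge0$, let $\bar n=\theta$ if $j=f$ and $\bar n=\nu$ if $j=c$. Let $\bar\rho$ be the density in $\mathcal O_j$ with marker $W(\bar n)$ and the prescribed flow at $b$.
- For $\sigma\le0$, let $\bar\rho$ be the initial density of phase $j$, continued as a constant beyond $x_s^0$. Define $\bar n$ by continuity and $d\bar n=-\bar\rho\,d\bar x$.

Put $\bar v=W(\bar n)-p(\bar\rho)$. By the matching conditions, $\bar v-v^*=O(\varepsilon_2)$ in $W^{1,\infty}(\mathbb R)$. On all of $\Gamma$,

$$
d\bar n=\bar\rho\,(\bar v\,d\bar t-d\bar x).
$$

*Step 2: characteristics.* Let $\ell=1/p^{-1}$, which is $C^2$ near $p(\rho^*)$. Then $\ell(w-v)=1/\rho$ and $\ell'(w-v)=-1/(\rho^2p'(\rho))$. Define

$$
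K(w,v)=\frac{(1,\lambda)}{\rho^2p'(\rho)}=\big(-\ell',\,-v\ell'-\ell\big),
$$

where $\ell$ and $\ell'$ are evaluated at $w-v$. Put $\alpha=1/(\rho^{*2}p'(\rho^*))$ and $M=1+L/(\alpha|\lambda^*|)$. For $\sigma\in\mathbb R$ and $|m|\le M$, set

$$
(t,x)=\Phi(\sigma,m):=(\bar t,\bar x)(\sigma)+\int_0^mK\big(W(\bar n(\sigma)+k),\bar v(\sigma)\big)\,dk . \tag{17}
$$

For constant data this is the map $\Phi^*=(\bar t,\bar x)+\alpha m(1,\lambda^*)$. It is a bi-Lipschitz map of $\mathbb R^2$ onto itself, with inverse

$$
\sigma=t-\frac{x-b}{\lambda^*},\qquad \alpha m=\min\Big\{t,\frac{x-b}{\lambda^*}\Big\}.
$$

Since $K$ is $C^1$, the difference $\Phi-\Phi^*$ has supremum and Lipschitz constant $O(\varepsilon_2)$. Extend this difference to $|m|\geq M$ by making it constant in $m$ on each side. By the contraction principle, $\Phi$ is then a bi-Lipschitz map of $\mathbb R^2$ onto itself. Its Lipschitz bounds are uniform, and $|\Phi^{-1}-(\Phi^*)^{-1}|\le C\varepsilon_2$.

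The map $\Phi$ sends $\{m=0\}$ onto $\Gamma$, and hence $\{m\ge0\}$ onto $Q$. On $\Sigma$ we therefore have $0\le m<M$ and $|\sigma-t|\le C$. Define there

$$
n_j=\bar n(\sigma)+m,\qquad v_j=\bar v(\sigma),\qquad w_j=W(n_j),\qquad \rho_j=1/\ell(w_j-v_j).
$$

Formula (17) gives

$$
\begin{aligned}
t-\bar t&=-\int_{\bar n}^{n_j}\ell'(W(k)-\bar v)\,dk,\\
x-\bar x-\bar v\,(t-\bar t)&=-\int_{\bar n}^{n_j}\ell(W(k)-\bar v)\,dk .
\end{aligned} \tag{18}
$$

Differentiate the second identity. The terms in $d\bar v$ cancel by the first identity. The terms in $d\bar t$, $d\bar x$ and $d\bar n$ cancel by Step 1. What remains is $dx-v_j\,dt=-dn_j/\rho_j$. Thus $n_j\in C^1$, and

$$
\partial_tn_j=\rho_jv_j,\qquad \partial_xn_j=-\rho_j .
$$

Let $Z$ be a primitive of $W$. Equality of the mixed derivatives of $n_j$ and of $Z(n_j)$ gives the two equations in (1).

At time $t$, the profile of $(v_j,w_j)$ involves only values of $\sigma$ within $C$ of $t$, and labels within $C$ of $\theta(t)$. Nonnegative labels in this range enter the road within a bounded time of $t$. Negative labels and negative values of $\sigma$ occur only when $t\le C$. Hence $(v_j-v^*,w_j-w^*)(t,\cdot)$ is bounded in $W^{1,\infty}(0,L)$ by the right side of (16), for a suitable $T_0$.

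*Step 3: the shock.* Since $n_f(t,0)=\theta(t)$ and $n_c(t,L)=\nu(t)$,

$$
(n_c-n_f)(t,x)=\int_0^x\rho_f+\int_x^L\rho_c-N(t)=J\,(X(t)-x)+O(\varepsilon_2).
$$

The $x$-derivative of this function is at most $-J/2$. For small $\varepsilon_2$ it therefore has exactly one zero $x_s(t)\in(0,L)$. This zero is $C^1$ in $t$, and $x_s(0)=x_s^0$.

Take phase $f$ on the left of $x_s$ and phase $c$ on the right. The resulting label $n=\min\{n_f,n_c\}$ is locally Lipschitz, and so is $Z(n)$. Equality of mixed distributional derivatives shows that (1) holds across the shock. This proves existence and (16).

*Step 4: uniqueness.* By Lemma 1, any solution with the same data has the same $W$ on the labels that occur. By the Lax inequalities, a backward $\lambda$-characteristic stays on its side of the shock until it reaches $\Gamma$.

Along this characteristic $v$ is constant, by (2), and $dn/dt=q-\rho\lambda=\rho^2p'(\rho)$. Hence $d(t,x)/dn=K(W(n),\bar v)$, and the characteristic is given by (17). It cannot reach $m=M$ inside $\Sigma$. So $n=n_j$ on each side of the shock, and continuity of $n$ determines $x_s$. ∎

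## IV. STABILITY AND EXPONENTIAL CONVERGENCE

We prove Theorem 1. Constants may depend on $p,L,g,I,\gamma,\mu$ and the target, but not on $\varepsilon$ or $U^0$. Put $\bar\varepsilon=1/|\log\varepsilon|$, so that $\varepsilon\le\bar\varepsilon$.

*Step 1: reduction to ordinary differential equations.* Along any closed-loop solution, $\dot\theta=q^*+u$ and (8) give $a=a_0e^{-\kappa\theta}$. Therefore

$$
W(n)=w^*+a_0e^{-\kappa n},\qquad n\ge0,
$$

and $W$ is determined by $U^0$ alone. By (6) and (15), the outlet label solves

$$
\dot\nu=g(W(\nu)),\qquad \nu(0)=-N(0).
$$

So the signal $y=W(\nu)$ is also determined by $U^0$. With this $y$, the pair $(\theta,u)$ solves an ordinary differential equation with a locally Lipschitz right side. If $a_0=0$, the equation for $u$ is simply $\dot u=-\mu u$.

We solve these equations first, define $N=\theta-\nu$, and then verify the hypotheses of Theorem 3. That theorem and Lemma 1 then give existence and uniqueness for the closed loop.

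Write $d=g(W(\nu))-q^*$. Then $\dot\nu\ge q^*/2$, and

$$
\int_0^\infty|d|\,dt\le C\int_{-N(0)}^\infty|W(n)-w^*|\,dn\le C\varepsilon .
$$

It follows that $|\nu-q^*t|\le C$, and hence

$$
|d(t)|+|\dot d(t)|\le C\varepsilon e^{-\mu t}. \tag{19}
$$

Let $t_1\le C$ be the time at which $\nu=0$.

While $\dot\theta>0$, we have $\beta(a)\le\beta(a_0)\le C\bar\varepsilon$. Equation (8) then gives

$$
|u|+|\dot u|\le C\bar\varepsilon .
$$

For small $\varepsilon_0$ this keeps $q^*/2\le\dot\theta\le2q^*$, so the bound holds for all time. In particular, $\omega\le C\bar\varepsilon$.

*Step 2: the count is measured exactly.* Put

$$
E=N-N^*,\qquad F=E+u/\mu .
$$

Since $\dot E=u-d$, we have $F(t)=E(0)+O(\bar\varepsilon)$ on $[0,t_1]$. Suppose that $a_0\neq0$. For $t\ge t_1$ both $\theta$ and $\nu$ are nonnegative, so

$$
\frac{y-w^*}{a}=\frac{e^{-\kappa\nu}}{e^{-\kappa\theta}}=e^{\kappa N}. \tag{20}
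$$

As long as $0<N<\bar N$, it follows that $\widehat E=E$ and

$$
\dot F=-\mathrm{sat}_{\beta(a)}(\mu F)-d . \tag{21}
$$

Equation (21) also holds if $a_0=0$, with $\beta=0$.

The saturated term never moves $F$ away from zero. So $F$ stays within $\int|d|\le C\varepsilon$ of $\operatorname{conv}\{0,F(t_1)\}$. By (4) and (5), $X$ stays within $C\bar\varepsilon$ of $\operatorname{conv}\{x_s^0,x_s^*\}$.

For small $\varepsilon_0$, this keeps $X$ in a fixed compact subinterval of $(0,L)$, and $N$ in a compact subinterval of $(0,\bar N)$. Thus (21) holds for all $t\ge t_1$, and Theorem 3 applies. Estimates (16) and (5) give (10).

*Step 3: the saturation ends.* Let $a_0\ne0$ and $l_0=|\log|a_0||\geq1$. Along the solution,

$$
\beta=\frac1{l_0+\kappa\theta}\ge\frac1{l_0+2\mu t},\qquad |\dot\beta|\le2\mu\beta^2 .
$$

For $t\ge t_1$, (20) gives $|d|\le C|a|=Ce^{-1/\beta}\le\beta/4$, provided $\varepsilon_0$ is small.

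While $\mu|F|>\beta$, equation (21) gives $\frac d{dt}|F|\le-\beta/2$. Let $t_2\ge t_1$ be the first time at which $\mu|F|\le\beta$. Then

$$
\frac1{2\mu}\log\frac{l_0+2\mu t_2}{l_0+2\mu t_1}\le\int_{t_1}^{t_2}\beta\,dt\le2|F(t_1)|\le C .
$$

Hence $t_2\le Cl_0$. At any later time at which $\mu|F|=\beta$,

$$
\frac d{dt}\big(\mu|F|-\beta\big)\le-\tfrac34\mu\beta+2\mu\beta^2<0 .
$$

So the saturation is inactive for all $t\geq t_2$.

*Step 4: decay.* For $t\ge t_2$ the equations are linear:

$$
\dot F=-\mu F-d,\qquad \dot u=-\mu u-\mu^2F .
$$

Moreover, $\theta=\nu+N\ge q^*t-C$, so $|a|+|\dot a|\le Ce^{-\mu t}$. Using (19) and $\gamma<\mu$, we obtain

$$
|E(t)|+\omega(t)\le Ce^{-\gamma(t-t_2)} .
$$

This also holds before $t_2$, because the left side is bounded. By (16), (4) and (5),

$$
\mathcal D(U(t))\le Ce^{\gamma t_2}e^{-\gamma t}.
$$

Since $t_2\le Cl_0$ and $l_0\ge1$, this is (11). ∎

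**Remark 1.** The logarithm in (9) has two roles. Because $\beta(a)\to0$ as $a\to0$, the false readings before $t_1$ have little effect, which gives Lyapunov stability. Because $\int^\infty\beta(a(t))\,dt=\infty$, even a tiny probe leaves enough control authority to move the shock over a long distance.

## V. THE ACCURACY LIMIT UNDER DISTURBANCES

*Proof of Theorem 2(i).* The idea is to add or remove $h$ vehicles slowly, and to hide the change in the sensor error.

Put $r=\frac12\min\{x_s^*,L-x_s^*\}$ and $h_1=Jr/2$. Choose $A'>A$ with $A'h\le\eta$. By (15), $A=\operatorname{ess\,lim\,sup}_{n\to\infty}|W'(n)|$. So there is a time $T$ such that

$$
\mathcal D(U(t))<\varepsilon_1\ \text{ for }t\ge T,\qquad |W'|\le A'\ \text{ a.e. on }[\nu(T),\infty).
$$

By (1), time derivatives are bounded by a constant times space derivatives. Hence the boundary traces deviate from their steady values by $O(\varepsilon_1)$ in $W^{1,\infty}(T,\infty)$.

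Choose a smooth function $d_0\ge0$, compactly supported in $(T,\infty)$, with

$$
|d_0|+|\dot d_0|\le\min\{\delta,\varepsilon_1\},\qquad \int d_0\,dt=h .
$$

Keep the three commands of the undisturbed solution, and add $\pm d_0$ to the outflow. The new outlet labels and counts are

$$
\nu^\pm=\nu\pm\int_0^td_0,\qquad N^\pm=N\mp\int_0^td_0 .
$$

For $t\geq T$, the corresponding positions (4) are within $C\varepsilon_1+r/2$ of $x_s^*$. If $\varepsilon_1$ is small, Theorem 3 applies from time $T$ and gives two global solutions $U^\pm$. They have the same $W$ as the undisturbed solution, since the initial state and the inlet data are unchanged.

Now set

$$
e^\pm=W(\nu)-W(\nu^\pm).
$$

This error vanishes before $T$. After $T$, both labels are at least $\nu(T)$, so $|e^\pm|\le A'h\le\eta$. The detector reports $W(\nu^\pm)+e^\pm=W(\nu)$, exactly as in the undisturbed run. The controller therefore issues the same commands, and $U^\pm$ are closed-loop solutions.

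For large $t$ we have $N^--N^+=2h$. So at least one of the two solutions satisfies $\limsup|N^\pm-N^*|\ge h$. ∎

*Proof of Theorem 2(ii).* We use a triangular probe and switch off the correction near its corners. Define

$$
\varphi(n)=\operatorname{dist}(n,8\bar N\mathbb Z),\qquad
\chi(n)=\Big(\frac{\operatorname{dist}(n,4\bar N\mathbb Z)}{\bar N}-1\Big)_+ .
$$

The slope of $\varphi$ is $\pm1$, and its corners form the set $4\bar N\mathbb Z$. The function $\chi$ takes values in $[0,1]$ and vanishes within distance $\bar N$ of the corners. Let $\beta>0$ be a small constant, to be fixed below. The controller is

$$
\begin{aligned}
&q(t,0)=\dot\theta=q^*+u,\qquad \theta(0)=0,\qquad q_{\rm cmd}=q^*,\\
&w(t,0)=w^*+A\varphi(\theta)+a_0(1-\theta)_+,\\
&\dot u=-u-\chi(\theta-N^*)\,\mathrm{sat}_\beta(u+\widehat E),\\
&\widehat E=\frac{w^*+A\varphi(\theta-N^*)-y}{A\,\varphi'(\theta-N^*)} .
\end{aligned} \tag{22}
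$$

As before, $a_0=w^0(0)-w^*$ and $u(0)=q^0(0)-q^*$. The estimate $\widehat E$ is used only where $\chi>0$.

The function $W$ is again determined by $U^0$, and $\nu=-N(0)+q^*t+\int_0^td$. So $y=W(\nu)+e$ is a given measurable function. Hence $(\theta,u)$ solves a Carathéodory equation with a locally Lipschitz right side.

If $\varepsilon_0$ is small compared with $\beta\le q^*/2$, this equation has a unique global solution, and $|u|\le\beta$, $|\dot u|\le2\beta$. Thus $\omega\le C\beta$. Here and below, $C$ does not depend on $\beta$.

Put $h=\eta/A$, $E=\theta-\nu-N^*$ and $F=E+u$. Let $t_1\le C$ be the time at which $\nu=1$. On $[0,t_1]$ we have $F=E(0)+O(\beta)$.

Let $t\ge t_1$, and suppose that $|E|<\bar N$ up to time $t$. If $\chi(\theta-N^*)>0$, the points $\theta-N^*$ and $\nu=\theta-N^*-E$ lie on the same linear piece of $\varphi$. Therefore $\widehat E=E+\tilde e$ with $|\tilde e|\le h$, and

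$$
\dot F=-\chi\,\mathrm{sat}_\beta(F+\tilde e)-d . \tag{23}
$$

Let $G$ denote either $(F-h)_+$ or $(-F-h)_+$. By (23),

$$
\dot G\le\delta-\chi\min\{\beta,G\}\qquad\text{a.e.}
$$

Since $q^*/2\le\dot\theta\le2q^*$, there are fixed $\tau,c_1>0$ such that the integral of $\chi(\theta-N^*)$ over any time interval of length $\tau$ is at least $c_1$. Since $\dot G\le\delta$, we have $G\ge G(t+\tau)-\delta\tau$ on $[t,t+\tau]$.

Put $C_1=\tau+2\tau/c_1$, and assume $\delta\le c_1\beta/(2\tau)$. If $G(t+\tau)\ge C_1\delta$, then $\min\{\beta,G\}\ge2\delta\tau/c_1$ on $[t,t+\tau]$. Integration then gives $G(t+\tau)\le G(t)-\delta\tau$. In all cases,

$$
G(t+\tau)\le\max\{C_1\delta,\ G(t)-\delta\tau\}. \tag{24}
$$

It follows that $G\le G(t_1)+C\delta$. So $F$ stays within $h+C\delta$ of $\operatorname{conv}\{0,F(t_1)\}$, and $X$ stays within $C\beta$ of $\operatorname{conv}\{x_s^0,x_s^*\}$.

Now fix $\beta$ small, and then $\varepsilon_0$. The position $X$ remains in a compact subinterval of $(0,L)$, so $|E|\le JL<\bar N$. Thus (23) holds for all $t\geq t_1$. Theorem 3 and Lemma 1 give a unique global closed-loop solution. Its probe strength is $A$, by (22).

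Iterating (24) gives $G\le C_1\delta$ for large $t$, so $\limsup|F|\le h+C_1\delta$. Since $\dot E=-E+F-d$,

$$
\limsup|E|\le h+(C_1+1)\delta .
$$

Finally, $u=F-E$ and $|\dot u|\le|u|+|F|+h$, so $\operatorname{ess\,lim\,sup}\omega\le C(A+h+\delta)$. Estimates (16) and (5) complete the proof of (14). ∎

*Proof of Corollary 1.* The upper bound is (14) with $A=\sqrt\eta$.

For the lower bound, let $R'$ be the worst-case value for a given controller. We may assume $R'<\varepsilon_1$. Since $w_x=-\rho W'(n)$, the undisturbed solution has probe strength at most $CR'$. By (4) and (5), every closed-loop solution satisfies $\limsup|N-N^*|\le CR'$. Theorem 2(i) then gives

$$
CR'\ge\min\Big\{\frac{\eta}{CR'},\,h_1\Big\}.
$$

For small $\eta$, this implies $R'\ge c\sqrt\eta$. ∎

**Remark 2.** A solution that converges to the target has probe strength zero. By Theorem 2(i), arbitrarily small disturbances can then cause a count error of any size below $h_1$. So the feedback of Theorem 1 is not robust to persistent disturbances, and neither is any other boundary controller that achieves convergence. Robustness requires a probe that does not die out, as in (22).

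## VI. CONCLUSIONS

For solutions with one shock and small Lipschitz waves, the measurements at the shock used in [6] can be replaced by one fixed outlet detector. With exact measurements, the target is Lyapunov stable, and convergence at any prescribed exponential rate holds outside one hyperplane of initial states. Some exceptional set is unavoidable.

Under small disturbances, the optimal product of probe strength and asymptotic count error tends to the sensor error $\eta$ as $\delta\to0$. For $0<\delta\le\sqrt\eta$, the best overall accuracy is of order $\sqrt\eta$.

The estimates are in piecewise $W^{1,\infty}$, rather than in the $H^2$ norm of [6]. Large waves and relaxation terms are not treated.

## REFERENCES

[1] A. Aw and M. Rascle, "Resurrection of 'second order' models of traffic flow," *SIAM J. Appl. Math.*, vol. 60, 2000.

[2] H. M. Zhang, "A non-equilibrium traffic model devoid of gas-like behavior," *Transp. Res. B*, vol. 36, 2002.

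[3] G. Bastin, J.-M. Coron, A. Hayat, and P. Shang, "Exponential boundary feedback stabilization of a shock steady state for the inviscid Burgers equation," *Math. Models Methods Appl. Sci.*, vol. 29, 2019.

[4] G. Bastin, J.-M. Coron, A. Hayat, and P. Shang, "Boundary feedback stabilization of hydraulic jumps," *IFAC J. Syst. Control*, vol. 7, 2019.

[5] L. Zhang, H. Luan, and J. Zhan, "Stabilization of stop-and-go waves in vehicle traffic flow," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[6] M. Cao, M. Diagne, P. Shang, and L. Yu, "Exponential stabilization of moving shockwave in ARZ traffic model via boundary control: Explicit gains and arbitrary decay rate," arXiv:2604.01382, 2026.

[7] H. Yu, M. Diagne, L. Zhang, and M. Krstic, "Bilateral boundary control of moving shockwave in LWR model of congested traffic," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] V. Perrollaz, "Asymptotic stabilization of stationnary shock waves using a boundary feedback law," arXiv:1801.06335, 2018.

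[9] M. O. Amirat, V. Andrieu, M. Bajodek, and C. Valentin, "Boundary stabilization of a moving interface in a 2×2 weakly hyperbolic system of balance laws: application to continuous sedimentation," arXiv:2610.41632, 2026.

[10] H. Yu, Q. Gan, A. M. Bayen, and M. Krstic, "PDE traffic observer validated on freeway data," arXiv:1906.04012, 2019.

[11] G. F. Newell, "A simplified theory of kinematic waves in highway traffic, part I: General theory," *Transp. Res. B*, vol. 27, 1993.

[12] A. Aw, A. Klar, T. Materne, and M. Rascle, "Derivation of continuum traffic flow models from microscopic follow-the-leader models," *SIAM J. Appl. Math.*, vol. 63, 2002.

[13] J.-P. Lebacque and M. M. Khoshyaran, "A variational formulation for higher order macroscopic traffic flow models of the GSOM family," *Transp. Res. B*, vol. 57, 2013.

[14] H. van Lint, R. Bertini, and S. Hoogendoorn, "Data fusion solution to fix the cumulative drift problem on urban arterials," Traffic Flow Theory Summer Meeting, Portland, 2014.

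[15] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, vol. 7, 1994.

[16] L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "New perspectives on output feedback stabilization at an unobservable target," *ESAIM Control Optim. Calc. Var.*, vol. 27, 2021.
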